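\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\noindent{\bf Proof:} }

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{First-Order Limit Laws for Random Interval Catch Digraphs:\\
Convergence for Piecewise Affine Proximity Maps,\\ Jumps, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The limiting distribution of the domination number of Ceyhan's parameterized interval catch digraph (PICD) jumps along a curve in the plane of its parameters $(r,c)$. We show that both the existence of this limit and its jumps are instances of general laws. The probability of every first-order property converges for every interval catch digraph (ICD) with a fixed piecewise affine proximity map, provided that the vertices are i.i.d.\ on $[0,1]$ with a density that has one-sided limits and is bounded away from zero and infinity. The result extends to piecewise $C^1$ maps with nonvanishing derivatives under a non-tangency condition. For the PICD with uniform data in one interval, $r>1$ and $0<c<1$, we locate all jumps: some first-order limit is discontinuous at $(r,c)$ if and only if a repetition occurs in the two orbits of $c$ under an associated expanding map. These parameters form a null set which is dense in the region where the domination number tends to 2. Finally, the non-tangency condition cannot be dropped. We construct ICDs with piecewise M\"obius proximity maps and uniform data for which the probability of one first-order property has lower limit 0 and upper limit 1.
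\end{abstract}

\section{Introduction}
\label{sec:intro}

In an \emph{interval catch digraph} (ICD), each vertex is a point $x$ of the line together with an interval $N(x)\ni x$, and $x$ sends an arc to every other vertex in $N(x)$ \citep{maehara,prisner}. Random ICDs arise in classification through the class cover catch digraph of \cite{priebe}. \cite{ceyhan} embedded that digraph in a family of \emph{parameterized ICDs} (PICDs), with an expansion parameter $r$ and a centrality parameter $c$, and used their domination number to test uniformity. For uniform data in one interval he found a transition at $r^*=1/\max(c,1-c)$. The probability that the domination number equals 2 tends to 1 for $r<r^*$ and to 0 for $r>r^*$. At $r=r^*$ it tends to $r^*/(r^*+1)$, except that the limit is $4/9$ at $(r,c)=(2,1/2)$.

These limits come from explicit integrals for one invariant. It is natural to ask which other invariants have limits, for which other proximity maps, and where else the limits jump. We study these questions for all \emph{first-order} properties at once. These are the properties that can be stated by quantifying over vertices, such as having domination number $k$, having diameter $k$, or having exactly $k$ dominating vertices. A random structure obeys the \emph{convergence law} if the probability of every such property converges.

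The convergence law for words with i.i.d.\ letters is due to Ehrenfeucht (see \citealp{lynch}). For geometric models, \cite{mccolm} proved that the random geometric graph on the circle, with fixed radius, obeys the convergence law with all limits equal to 0 or 1. On the two-dimensional torus, Spencer and Agarwal found a limit strictly between 0 and 1, and Haber, Hershko and M\"uller showed that the convergence law fails. See \cite{hms} for an account of these works and for further non-convergence results on tori. McColm's model is governed by a rotation. A PICD is governed by dilations with different centers, whose compositions can have infinitely many fixed points, and limits other than 0 and 1 do occur.

We prove the convergence law for a class of one-dimensional models that contains every digraph whose arcs are defined by a polygonal subset of the unit square, for densities that have one-sided limits and are bounded away from zero and infinity. For PICDs with uniform data in one interval, we identify the set of all jumps through the dynamics of an expanding interval map. The curve $r=r^*$ is the simplest member of an infinite family. We also show that being one-dimensional does not suffice for convergence, even with uniform data and a fixed piecewise rational proximity map. To our knowledge no such example was known.

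Our proofs borrow three ideas. The first is the use of a word whose occurrence erases the memory of a first-order formula, which underlies Ehrenfeucht's theorem. The second is to superpose shifted copies of a set and read them as one word, as is done in real-time logic \citep{orw}. The third is to obtain non-convergence from an extremal copy of a rare configuration, as in \cite{ss}.

We give the definitions in Section \ref{sec:def}, locate the jumps in Section \ref{sec:unif}, state the general convergence law in Section \ref{sec:general}, present the counterexample in Section \ref{sec:counter}, and conclude in Section \ref{sec:disc}. The longer proofs are given in full in the Supplementary Materials.

\section{Random Interval Catch Digraphs and Their First-Order Properties}
\label{sec:def}

Let $\X_n=\{X_1,\ldots,X_n\}$ be a random sample from a density $f$ on $[0,1]$. We call $f$ \emph{regular} if it is bounded away from zero and infinity and has one-sided limits everywhere. Given a \emph{proximity map} $N$, the ICD has vertex set $\X_n$ and an arc $x\to y$ whenever $y\ne x$ and $y\in N(x)$. A vertex \emph{dominates} itself and its out-neighbors. The \emph{domination number} $\gamma$ is the least size of a set that dominates all vertices, and a \emph{dominating vertex} is one that does so alone.

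\subsection{The Parameterized Family}

For $r>1$ and $c\in(0,1)$, the PICD $\mathbf D_n(r,c)$ on one interval has the proximity map
\begin{equation}
\label{eqn:picd}
N(x,r,c)=
\begin{cases}
(0,\min(1,rx)) & \text{if } x<c,\\
(\max(0,rx+1-r),1) & \text{if } x>c.
\end{cases}
\end{equation}
In the multiple interval version, a set $\Y_m$ of $m$ points partitions the line. A rescaled copy of \eqref{eqn:picd} is used in each bounded interval, and a dilation by $r$ about the end point is used in each unbounded one. In all cases $N$ is \emph{piecewise affine}, meaning that each end point of $N(x)$ is an affine function of $x$ on each of finitely many intervals.

\subsection{First-Order Properties}

A \emph{sentence} about digraphs is a formula without free variables, built from $x\to y$ and $x=y$ by Boolean connectives and quantifiers over vertices. Its \emph{rank} is the greatest depth of nested quantifiers. For example, $\gamma=1$ is expressed by $\exists x\,\forall y\,(x=y\vee x\to y)$, of rank 2. Sentences about structures with other relations are defined in the same way. In our theorems, the sentence, the proximity map and the density do not depend on $n$.

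\medskip
\noindent\textbf{Summary of Results:}
\begin{itemize}
\item For uniform data, every sentence has a limiting probability in $\mathbf D_n(r,c)$. All these limits are continuous at $(r,c)$ exactly when $(r,c)$ is non-resonant in the sense defined below (Theorem \ref{thm:jump}).
\item For regular densities, the convergence law holds for every non-tangent system of $C^1$ maps (Theorem \ref{thm:conv}), and in particular for every piecewise affine proximity map.
\item There are piecewise M\"obius proximity maps for which the convergence law fails with uniform data (Theorem \ref{thm:fail}).
\end{itemize}

\section{Limiting Probabilities of PICDs for Uniform Data in One Interval}
\label{sec:unif}

The moving end point in \eqref{eqn:picd} defines an expanding map $T$ on $[0,1]\setminus\{c\}$, with branches
$$T_-(x)=rx \quad (x<c),\qquad T_+(x)=rx+1-r\quad (x>c).$$
The point $c$ has two orbits,
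$$a_1=rc,\quad a_{j+1}=T(a_j)\qquad\text{and}\qquad b_1=rc+1-r,\quad b_{j+1}=T(b_j).$$
An orbit stops if it reaches $c$ or leaves $[0,1]$. We call $(r,c)$ \emph{resonant} if some point of $[0,1]$ occurs twice in the list $c,a_1,a_2,\ldots,b_1,b_2,\ldots$.

\begin{theorem}
\label{thm:jump}
\textbf{(Main Result 1)}
Let $\X_n$ be uniform on $[0,1]$, and let $(r,c)$ range over $(1,\infty)\times(0,1)$.
\begin{itemize}
\item[(i)] For every sentence $\psi$ about digraphs, the limit
$p_\psi(r,c)=\lim_{n\to\infty}P(\mathbf D_n(r,c)\text{ satisfies }\psi)$
exists. The discontinuities of $p_\psi$ lie on finitely many algebraic curves.
\item[(ii)] There is a sentence $\psi$ for which $p_\psi$ is discontinuous at $(r,c)$ if and only if $(r,c)$ is resonant.
\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:pf-jump}.

\medskip
\noindent\textbf{Examples:}
(a) The points 0 and 1 are fixed by $T$, so $b_1=0$ and $a_1=1$ are resonances. They give the curves $r=1/(1-c)$ and $r=1/c$. The lower envelope of these curves is $r=r^*$, and they meet at $(2,1/2)$. These are the places of the two kinds of jumps found by \cite{ceyhan}. Their upper envelope also consists of jumps, which the domination number does not detect when $c\ne1/2$. $\square$

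(b) For $(r,c)$ near $((1+\sqrt5)/2,1/2)$ we have $b_1,b_2<c<a_1,a_2$, so that $a_3-b_3=(r-1)(r^2-r-1)$. Hence there is a whole segment of jumps on which $r$ is the golden ratio. $\square$

\begin{corollary}
The resonant parameters form a Lebesgue null set. They are dense in the region $1<r<r^*$, and there are none with $r>1/\min(c,1-c)$.
\end{corollary}

\pf
There are countably many sentences, so the first claim follows from Theorem \ref{thm:jump}. If $r<r^*$, then no orbit leaves $[0,1]$. Fix $r$ and suppose that an interval of such $c$ contains no resonance. By induction, $a_j$ is an affine function of $c$ with slope $r^j$ on this interval. This is impossible for large $j$, since $a_j\in[0,1]$. Finally, if $r>1/\min(c,1-c)$, then $b_1<0$ and $a_1>1$. $\blacksquare$

\section{The Convergence Law for General Proximity Maps and Non-uniform Data}
\label{sec:general}

A \emph{system} $(B,\Phi)$ consists of a finite list $B$ of points of $[0,1]$, including 0 and 1, and a finite list $\Phi$ of maps. Each $\varphi\in\Phi$ is a $C^1$ map with nonvanishing derivative from a compact interval $I_\varphi\subseteq[0,1]$ of positive length into $[0,1]$. For a finite set $X\subset[0,1]$, let $\M(X)$ be the structure on $X$ with the relations
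$$x<y,\qquad x<b\quad(b\in B),\qquad x\in I_\varphi\text{ and }y<\varphi(x)\quad(\varphi\in\Phi).$$

A finite string $w$ of members of $\Phi$ and their inverses defines a map on a compact interval $I_w$, which may be a point or empty. The empty string is the identity on $[0,1]$. We call $w$ a \emph{composition} if $I_w$ has positive length, and we write $Dw$ for its derivative. The system is \emph{non-tangent} if the following holds whenever $v,w$ are compositions and $I_v\cap I_w$ has positive length:
\begin{equation}
\label{eqn:H}
\text{if $v(t)=w(t)$ and $Dv(t)=Dw(t)$ for some $t\in I_v\cap I_w$, then $v=w$ on $I_v\cap I_w$.}
\end{equation}
Every system of affine maps is non-tangent, and so is its conjugate by a $C^1$ diffeomorphism of $[0,1]$.

\begin{theorem}
\label{thm:conv}
\textbf{(Main Result 2)}
Let $(B,\Phi)$ be a non-tangent system and let $f$ be regular. Then, for every sentence $\psi$, the probability that $\M(\X_n)$ satisfies $\psi$ converges as $n\to\infty$. The limit depends on $f$ only through its one-sided limits on a finite set, which is determined by the system and the rank of $\psi$.
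\end{theorem}

The proof is in Section \ref{sec:pf-conv}.

\begin{corollary}
\label{cor:poly}
Let $f$ be regular and let $A\subseteq\R^2$ be a finite Boolean combination of half-planes. Then the digraph on $\X_n$ with arcs $\{(x,y)\in A:x\neq y\}$ obeys the convergence law. In particular, this holds for every ICD with a piecewise affine proximity map. It also holds for the multiple interval PICD with fixed $m$, whether $\Y_m$ is given or is random and independent of the sample.
\end{corollary}

\pf
Up to a null set, a half-plane compares $x$ with a constant, $y$ with a constant, or $y$ with $\varphi(x)$ for a nonconstant affine $\varphi$. Put the constants that lie in $[0,1]$ into $B$. Restrict $\varphi$ to $I_\varphi=[0,1]\cap\varphi^{-1}([0,1])$, put it into $\Phi$, and put the end points of $I_\varphi$ into $B$. For $x\notin I_\varphi$, the comparison depends only on the side of $I_\varphi$ on which $x$ lies. If $I_\varphi$ has length zero, the comparison is almost surely constant and $\varphi$ is omitted. Thus the arc relation is almost surely a Boolean combination of the relations of $\M(\X_n)$ for an affine system, and Theorem \ref{thm:conv} applies. For random $\Y_m$, condition on $\Y_m$ and use dominated convergence. $\blacksquare$

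For all these digraphs, therefore, $P(\gamma=k)$ converges for every $k$. The same is true of the joint probabilities of the domination number, the diameter, and the number of dominating vertices. The last sentence of Theorem \ref{thm:conv} limits what such statistics can detect.

\begin{corollary}
Fix a digraph model as in Corollary \ref{cor:poly}, with $\Y_m$ given in the case of a PICD. Consider a test of uniformity that rejects when a fixed sentence holds. Then there is a smooth positive non-uniform density against which its limiting power equals its limiting size.
\end{corollary}

\pf
Take such a density that equals 1 near the finite set of Theorem \ref{thm:conv}. $\blacksquare$

\section{An ICD Family without a Convergence Law}
\label{sec:counter}

For $\theta\in(0,1)$, define the proximity map
\begin{equation}
\label{eqn:mobius}
N_\theta(x)=
\begin{cases}
\left(\dfrac{x}{1+\theta x},\ \dfrac{x}{1-(1-\theta)x}\right)\cap(0,1/2] & \text{if } x\le 1/2,\\[3mm]
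(x-3/4,\,1)\cap(0,1) & \text{if } x>1/2.
\end{cases}
\end{equation}
Both end points in the first line are tangent to the identity at 0, so \eqref{eqn:H} fails. For irrational $\theta$, let $p_k/q_k$ be the convergents of its continued fraction.

\begin{theorem}
\label{thm:fail}
\textbf{(Main Result 3)}
There is a sentence $\psi$ about digraphs with the following property. Let $\theta\in(0,1)$ be irrational, and suppose that $q_{k+1}/q_k$ is unbounded both along even $k$ and along odd $k$. Then, for the ICD with proximity map $N_\theta$ and uniform data,
$$\liminf_{n\to\infty}P(\psi\text{ holds})=0\qquad\text{and}\qquad\limsup_{n\to\infty}P(\psi\text{ holds})=1.$$
\end{theorem}

Almost every $\theta$ satisfies the hypothesis, because the square of the Gauss map is ergodic. The proof is in Section \ref{sec:pf-fail}. Near 0 there are about $\sqrt n$ disjoint proximity regions in which the expected number of points is of order $\log n$. In a few of them, the points trace an orbit of the rotation by $\theta$ up to a closest return. The sentence asks from which side the orbit returns in the region of this kind that is farthest from 0.

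\section{Discussion and Conclusions}
\label{sec:disc}

For piecewise affine proximity maps and regular densities, every first-order property of the random ICD has a limiting probability. That probability is decided by the sample points at distance of order $1/n$ from finitely many locations. For PICDs these locations come from the point $c$ and the periodic points of $T$. With uniform data, jumps occur exactly when an orbit of $c$ returns to $c$, lands on a periodic point, or meets the other orbit.

Several cases remain open. Theorem \ref{thm:fail} shows that condition \eqref{eqn:H} cannot be omitted, but we do not claim that it is necessary. In particular, we do not know whether \eqref{eqn:mobius} obeys the convergence law for rational $\theta$. Our results also do not cover a growing number of intervals, or densities with zeros. \cite{ceyhan} treats certain densities with zeros for the domination number.

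\newpage
\section*{SUPPLEMENTARY MATERIALS}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm:conv}}
\label{sec:pf-conv}

We encode the sample by words, show that a finite summary of these words decides every sentence of a given rank, and then show that the summary converges in distribution.

\subsection{Words}

A word over a finite alphabet is viewed as a finite linear order with one unary relation for each letter. Write $W\equiv_k W'$ if the two words satisfy the same sentences of rank at most $k$. We use the following standard facts, and the Ehrenfeucht--Fra\"iss\'e theorem (see \citealp{libkin}).
\begin{itemize}
\item The relation $\equiv_k$ has finitely many classes. It is respected by concatenation, reversal, renaming of letters, and erasure of all occurrences of a letter.
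\item $W^N\equiv_k W^{N+1}$ for $N=2^k$.
\item If $\sigma$ is a letter and $W_1\sigma W_2\equiv_{k+1}W'$, then $W'=W_1'\sigma W_2'$ with $W_1\equiv_k W_1'$ and $W_2\equiv_k W_2'$.
\end{itemize}
The next lemma is also classical.

\begin{lemma}
\label{lem:reset}
For every finite alphabet and every $k$, there is a word $U$ such that $UVU\equiv_k U$ for all words $V$.
\end{lemma}

\pf
The classes of $\equiv_k$ form a finite monoid $K$. Choose an idempotent $e$ with $|eKe|$ minimal, and let $x\in eKe$. Then $g=x^N$ is idempotent and $gKg\subseteq eKe$, so these two sets are equal. Hence $e=ge=g$, and $x=xe=x^{N+1}=x^N=e$. Take $U$ in the class $e$. $\blacksquare$

Fix such a \emph{reset word} $U$ for each alphabet and each $k$. If $W$ contains $U$ as a block of consecutive letters, then
\begin{equation}
\label{eqn:WVW}
WVW\equiv_k W\quad\text{for all }V.
\end{equation}

\subsection{Skeletons and Profiles}

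Fix a non-tangent system. Let $\C_k$ be the set of compositions of length at most $2^k$. It is closed under inversion. A \emph{crossing} of compositions $v,w$ is a point where $v=w$, provided that $I_v\cap I_w$ has positive length and $v,w$ are not identical on it. By \eqref{eqn:H}, each pair has finitely many crossings.

For $k\ge0$, the finite set $S_k$ of \emph{singular points of level $k$} consists of:
\begin{itemize}
\item the points of $B$ and the end points of $I_w$, for $w\in\C_k$;
\item the crossings of pairs in $\C_k$;
\item if $k\ge1$, the points $w(s)$ with $w\in\C_{k-1}$ and $s\in S_{k-1}\cap I_w$.
\end{itemize}
These sets increase with $k$. The components of $[0,1]\setminus S_k$ are called \emph{$k$-intervals}. On a $k$-interval $E$, each $w\in\C_k$ is defined everywhere or nowhere, and the difference of two that are defined has constant sign ($+$, $-$ or $0$). The \emph{alphabet of $E$} is the set of distinct restrictions to $E$ of the members of $\C_k$ defined there. The reset word of $E$ is the reset word for this alphabet and this $k$.

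The \emph{$k$-skeleton} of the system is the following finite collection of combinatorial data:
\begin{itemize}
\item which strings belong to $\C_k$, and which of these are increasing;
\item $S_k$ as an abstract ordered set, with its subsets $S_j$ ($j\le k$) and the positions in it of the members of $B$ and of the end points of each $I_w$, $w\in\C_k$;
\item the maps $w:S_j\cap I_w\to S_{j+1}$, for $j<k$ and $w\in\C_j$;
\item the sign of $v-w$ on each $k$-interval, for $v,w\in\C_k$ defined there.
\end{itemize}
If two systems have the same $k$-skeleton, we identify their $j$-intervals and their alphabets for $j\le k$.

A finite set $X$ is in \emph{general position} if it avoids $\bigcup_kS_k$ and no composition maps a point of $X$ to a different point of $X$. This holds almost surely for $\X_n$, and we assume it throughout. The images of points of $X$ under compositions then also avoid $\bigcup_kS_k$.

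A point $t$ of a $k$-interval $E$ \emph{carries} the letter $\sigma$ of the alphabet of $E$ if $\sigma(t)\in X$. By general position, a point carries at most one letter. For an open interval $J\subseteq E$, let $W_k(J)$ be the word formed by the letters carried in $J$, read from left to right.

Let $\bar x=(x_1,\ldots,x_p)$ be a tuple in $X$. Its \emph{$k$-marks} are the points of $S_k$, named by their positions in $S_k$, and the points $w(x_i)$ with $w\in\C_k$ and $x_i\in I_w$, named $(w,i)$. A mark may have several names. The mark named $(w,i)$ carries the letter $w^{-1}$. The \emph{$k$-profile} of $(X,\bar x)$ records the order of the $k$-marks, their names, and the $\equiv_k$-class of $W_k(J)$ for each gap $J$ between consecutive $k$-marks.

We call $(X,\bar x)$ \emph{$k$-rich} if the following holds for all $j<k$, all $y\in X$ not in $\bar x$, and all $v,w\in\C_j$ defined at $y$: if $v(y)<w(y)$ lie in one $j$-interval $E$, then $W_j((v(y),w(y)))$ contains the reset word of $E$. Extending the tuple preserves richness.

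\subsection{Profiles Decide Sentences}

\begin{lemma}
\label{lem:game}
Consider two non-tangent systems with the same $k$-skeleton. Let $(X,\bar x)$ be $k$-rich for the first and $(X',\bar x')$ be $k$-rich for the second. If their $k$-profiles agree, then $\M(X)$ and $\M(X')$ satisfy the same sentences of rank at most $k$.
\end{lemma}

\pf
The $0$-profile determines all the relations among the entries of a tuple. By symmetry and the Ehrenfeucht--Fra\"iss\'e theorem, it suffices to prove the following for $j<k$. If two $k$-rich pairs have the same $(j+1)$-profile and $y\in X$, then there is $y'\in X'$ such that $(X,\bar xy)$ and $(X',\bar x'y')$ have the same $j$-profile.

If $y=x_i$, take $y'=x_i'$. Otherwise $y$ is not a $(j+1)$-mark, by general position. It lies in a gap, where it carries the identity letter. In the corresponding gap for $X'$, choose a point $y'$ that carries the identity letter and for which the words on its two sides are $\equiv_j$-equivalent to those on the two sides of $y$. Then $y'\in X'$, and $y'$ is not in $\bar x'$.

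Call a quantity \emph{determined} if it can be computed from the skeleton, the $(j+1)$-profile, the position of $y$ among the $(j+1)$-marks, and the two classes just matched. We must show that the $j$-profile of $(X,\bar xy)$ is determined.

\emph{Transport.} Let $J$ be an open interval, each of whose end points is a $(j+1)$-mark of $\bar x$ or is $y$. Suppose that $w\in\C_j$ maps $J$ into a given $j$-interval. Then the $\equiv_j$-class of $W_j(w(J))$ is determined. Indeed, $w(t)$ carries the letter represented by $v\in\C_j$ exactly when $t$ carries the letter represented by $vw\in\C_{j+1}$. So $W_j(w(J))$ is obtained from the words in the gaps inside $J$ and the letters at the marks inside $J$. The operations needed are erasing, renaming, concatenating and, if $w$ is decreasing, reversing. They are specified by the skeleton and respect $\equiv_j$.

Call the $j$-marks of $\bar x$ \emph{old}. Transport with $w$ the identity determines the class of each gap between consecutive old marks. This settles the case $y=x_i$, so assume that $y$ is not in $\bar x$.

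\emph{Order of the marks.} The $j$-interval containing $y$ determines which $w\in\C_j$ are defined at $y$, and the order of the points $w(y)$. Let $g$ be an old mark. The end points of the range of $w$ are old marks, so if $g$ is outside this range, its position relative to $w(y)$ is determined. If $g$ is in the range, then $w^{-1}(g)$ is a $(j+1)$-mark with a known name, and we compare it with $y$. In particular, $w(y)\ne g$.

\emph{Words in the gaps.} Let $g<g'$ be consecutive old marks and suppose that $w(y)\in(g,g')$. Then $[g,g']$ lies in the range of $w$. By transport, the classes of $W_j((g,w(y)))$ and $W_j((w(y),g'))$ are determined. The only remaining gaps have the form $(v(y),w(y))\subset(g,g')$. Let $W$ be the word of such a gap, and write
$$W_j((v(y),g'))=WV_1,\qquad W_j((g,w(y)))=V_2W.$$
By richness, $W$ contains the reset word. Hence $W\equiv_j(WV_1)(V_2W)$ by \eqref{eqn:WVW}, and its class is determined. $\blacksquare$

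\subsection{The Random Sample}

Fix $k$. For use in Section \ref{sec:pf-jump}, we treat two settings together.
\begin{itemize}
\item[(A)] The system is fixed and non-tangent, and $f$ is regular.
\item[(B)] The density is uniform, and $\X_n$ is read in an affine system that depends on $n$. These systems have the same $(k+2)$-skeleton as a limiting affine system. Their coefficients and their points of $S_{k+2}$ converge to those of the limiting system.
\end{itemize}
Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on $n$ or on the radii $R,R'$ introduced later.

For $j\le k$ and distinct letters $\sigma,\tau$ of a $j$-interval $E$, we have
\begin{equation}
\label{eqn:sep}
|\sigma(t)-\tau(t)|\ge\kappa\dist(t,S_j)\qquad(t\in E).
\end{equation}
In (A), this holds because $\sigma-\tau$ does not vanish in $E$, and by \eqref{eqn:H} it has nonzero derivative at any end point where it vanishes. In (B), the function $\sigma-\tau$ is affine with constant sign on $E$. So the inequality holds with the constant $\sup_E|\sigma-\tau|$, which has a positive limit.

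We also use the following comparison. If $\int_Gf\le3/4$ and an event $A$ depends only on the points in $G$, then
\begin{equation}
\label{eqn:pois}
P(A)\le C_0\,P^*(A),
\end{equation}
where $P^*$ refers to the Poisson process with intensity $nf$ and $C_0$ is an absolute constant. Indeed, $\X_n$ is that process conditioned to have $n$ points. The conditioning event has probability of order $n^{-1/2}$, and each value of the number of points outside $G$ has probability $O(n^{-1/2})$.

\begin{lemma}
\label{lem:occur}
Let $j\le k$ and let $J$ be an open subinterval of a $j$-interval $E$. The probability that $W_j(J)$ does not contain the reset word of $E$ is at most $Ce^{-\kappa n|J|}$. The same bound holds conditionally on $X_1$.
\end{lemma}

\pf
The midpoint of $J$ is at distance at least $|J|/2$ from $S_j$. By \eqref{eqn:sep} and the boundedness of the derivatives, it lies in an interval $J_0\subseteq J$ of length at least $\kappa|J|$ whose images $\sigma(J_0)$ are pairwise disjoint. We may shrink $J_0$ by a constant factor so that these images have total $f$-measure at most $3/4$.

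Under $P^*$, the positions of the different letters in $J_0$ are independent Poisson processes with intensities between $\kappa n$ and $Cn$. Take $\lfloor n|J_0|\rfloor$ disjoint subintervals of $J_0$ of length $1/n$. They spell the reset word independently, each with probability bounded away from zero. Now apply \eqref{eqn:pois}. A given point $X_1$ affects at most one subinterval. We discard that one and apply the argument to the other $n-1$ points. $\blacksquare$

\begin{proposition}
\label{prop:limit}
Let $\psi$ have rank at most $k$. In setting (A), the probability that $\M(\X_n)$ satisfies $\psi$ converges, and the limit depends on $f$ only through its one-sided limits on $S_{k+2}$. In setting (B), it converges to the limit for the limiting system.
\end{proposition}

\pf
Fix $R\ge1$. Let $\bar z$ list, in increasing order, the sample points within $R/n$ of $S_k$. By \eqref{eqn:sep}, Lemma \ref{lem:occur} and a union bound,
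$$P\bigl((\X_n,\bar z)\text{ is not $k$-rich}\bigr)\le Cn\int_{\{y:\,\dist(y,S_k)\ge R/n\}}e^{-\kappa n\dist(y,S_k)}\,dy\le Ce^{-\kappa R}.$$
Let $\mathcal P$ be the set of $k$-profiles of $k$-rich pairs that satisfy $\psi$, taken over all non-tangent systems with the given $k$-skeleton. By Lemma \ref{lem:game}, outside an event of probability $Ce^{-\kappa R}$, the sentence $\psi$ holds exactly when the $k$-profile of $(\X_n,\bar z)$ is in $\mathcal P$.

For large $n$, all $k$-marks lie within $C_1R/n$ of $S_{k+1}$, where $C_1$ is a constant. Fix $R'>C_1R$, and place a window of radius $R'/n$ around each point of $S_{k+1}$. The \emph{picture} lists in order, for each window, the points that are $k$-marks or carry a letter at level $k$, with their names and letters.

Consider the parts of the windows that lie in $[0,1]$ at distance more than $C_1R/n$ from their centers. By Lemma \ref{lem:occur}, each such part contains the reset word of its $k$-interval, outside an event of probability $Ce^{-\kappa(R'-C_1R)}$. In that case the picture determines the profile. A gap inside one window is visible in full. Any other gap begins and ends with a visible piece that contains the reset word. By Lemma \ref{lem:reset}, its word is $\equiv_k$-equivalent to the concatenation of these two pieces. Therefore, for large $n$, the probability of $\psi$ is within
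\begin{equation}
\label{eqn:err}
Ce^{-\kappa R}+Ce^{-\kappa(R'-C_1R)}
\end{equation}
of the probability that the picture belongs to a certain set. This set depends on neither $n$ nor $f$.

It remains to show that the picture converges in distribution. Each of its points outside $S_k$ has the form $w(x)$, where $w\in\C_k$ and $x$ is a sample point within $CR'/n$ of $S_{k+2}$. The processes $n(\X_n-s)$, for $s\in S_{k+2}$, converge jointly on bounded sets to independent Poisson processes. Their intensities are $f(s^-)$ on the negative half-line and $f(s^+)$ on the positive one, with $f=0$ outside $[0,1]$. On each side of $s$ where $w$ is defined,
$$n\bigl(w(s+\xi/n)-w(s)\bigr)\to Dw(s)\,\xi$$
uniformly for bounded $\xi$, where in (B) the right side refers to the limiting system.

In the limit, almost surely, images of different Poisson points do not coincide, no image lies at the center or the boundary of a window, and no Poisson point lies at $\pm R$. The order of two images of the same point is given by the skeleton. Hence the picture converges in distribution, and so in total variation, since it takes countably many values. Its limit law depends only on the limiting system and on the values $f(s^\pm)$, $s\in S_{k+2}$.

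Choosing $R$ and then $R'$ large makes \eqref{eqn:err} arbitrarily small, and all the claims follow. $\blacksquare$

Setting (A) is Theorem \ref{thm:conv}.

\section{Proof of Theorem \ref{thm:jump}}
\label{sec:pf-jump}

Put $c_-=\min(c,1/r)$ and $c_+=\max(c,1-1/r)$. We use the affine system with $B=(0,1,c_-,c_+)$, whose maps are $T_-$ on $[0,c_-]$ and $T_+$ on $[c_+,1]$. Vertices in $(c_-,c_+)$ are dominating, so the arcs of $\mathbf D_n(r,c)$ are given by a formula about $\M(\X_n)$ that does not depend on $(r,c)$. Thus $p_\psi$ exists by Theorem \ref{thm:conv}.

Let $\psi$ have rank $k$. Suppose that near $(r_0,c_0)$ the $(k+2)$-skeleton is constant and the points of $S_{k+2}$ vary continuously. Then $p_\psi$ is continuous at $(r_0,c_0)$. To see this, let $(r_i,c_i)\to(r_0,c_0)$, and choose increasing $n_i$ such that the probability of $\psi$ in $\mathbf D_{n_i}(r_i,c_i)$ is within $1/i$ of $p_\psi(r_i,c_i)$. By setting (B) of Proposition \ref{prop:limit}, these probabilities tend to $p_\psi(r_0,c_0)$.

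Each point of $S_{k+2}$ is given by one of finitely many rational functions of $(r,c)$, and the skeleton is determined by the signs of finitely many polynomials in $(r,c)$. So the supposition above holds off the zero sets of finitely many nonzero polynomials. This proves (i).

\subsection{Non-resonant Parameters}

Let $(r_0,c_0)$ be non-resonant. We show that every skeleton is locally constant there, with continuously varying singular points. At $(r_0,c_0)$, form the directed graph on $[0,1]$ with an edge from $x$ to $T_-(x)$ for $x\le c_-$, and an edge from $x$ to $T_+(x)$ for $x\ge c_+$. There are loops at 0 and 1. Only $c_0$ can have two outgoing edges.

A cycle that is not directed has a vertex from which both of its cycle edges leave. That vertex is $c_0$, so the cycle consists of two directed paths from $c_0$ that meet. This is a resonance. A directed cycle through $c_0$ is also a resonance. Hence every cycle is directed and avoids $c_0$. A shortest path from $c_0$ to a cycle would be directed towards the cycle, since every other vertex has at most one outgoing edge. This would again be a resonance. We conclude that the component of $c_0$ is a tree, and that every other component has at most one cycle.

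Let $\Sigma$ be the union of the components that contain $c_0$ or a cycle. We continue each $s\in\Sigma$ to a continuous rational function $s(r,c)$ as follows. The point $c_0$ continues as $c$. A cycle of length $p$ continues as the periodic orbit of the same string of affine maps, which is unique because the slope is $r^p>1$. Every other point is continued by applying the maps $T_\pm$ or their inverses along the unique path to it from $c_0$ or from the cycle. Each edge in $\Sigma$ then becomes an identity in $(r,c)$.

Non-resonance gives $c_0\ne1/r_0$ and $c_0\ne1-1/r_0$. So the end points of the domains and ranges of $T_\pm$ belong to $\Sigma$, and near $(r_0,c_0)$ they equal their continuations. Any finite subset of $\Sigma$ keeps its order near $(r_0,c_0)$. By induction on the length of a string $w$, an empty $I_w$ therefore stays empty, and a nonempty $I_w$ has end points in $\Sigma$ that move by continuation.

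Now let $v,w$ be compositions whose common domain has positive length. If they agree nowhere on it, the same is true for nearby parameters, by compactness. If $v(t)=w(t)$, then the string $w^{-1}v$ traces a closed walk from $t$. There are two possibilities.
\begin{itemize}
\item The walk cancels completely by backtracking. Then $v$ and $w$ are the same affine map for all $(r,c)$.
\item The walk winds a nonzero number of times around the cycle of its component. Then $t\in\Sigma$, and the ratio of the slopes of $v$ and $w$ is a nonzero power of $r$. So $t(r,c)$ is their unique crossing for nearby parameters.
\end{itemize}
Thus all singular points lie in $\Sigma$ and move by continuation, and all the data of any fixed skeleton persist. Hence every $p_\psi$ is continuous at $(r_0,c_0)$.

\subsection{Resonant Parameters}

Here we must work with arcs alone, without the order of the line. Call a vertex \emph{partial} if it is not dominating. Let $\mathcal L$ and $\mathcal R$ be the sets of partial vertices below and above $c$. Both are nonempty with probability tending to 1. A vertex of $\mathcal L$ dominates a proper initial segment of the sample, and a vertex of $\mathcal R$ dominates a proper final segment. So two partial vertices lie on the same side of $c$ exactly when the sets they dominate are nested. Given any $z\in\mathcal L$ as a parameter, both $\mathcal L$ and $\mathcal R$ are therefore definable by first-order formulas.

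Say that a random initial segment $H$ of $\X_n$ \emph{tracks} $t\in[0,1]$ if $\max H=t+O_P(1/n)$, with $\max\emptyset=0$. Equivalently, the size of the symmetric difference of $H$ and $\X_n\cap[0,t]$ is bounded in probability. The segments $\emptyset$, $\X_n$, $\mathcal L$ and $\X_n\setminus\mathcal R$ track $0$, $1$, $c_-$ and $c_+$. If $H$ tracks $t$, then:
\begin{itemize}
\item the vertices dominated by $H\cap\mathcal L$ form an initial segment that tracks $\min(1,\,r\min(t,c))$;
\item the vertices not dominated by $\mathcal R\setminus H$ form an initial segment that tracks $\max(0,\,r\max(t,c)+1-r)$.
\end{itemize}
Both operations are first-order. Starting from one of the four segments, any finite sequence of them gives a definable segment. It tracks a function of $(r,c)$ that is continuous on the whole parameter space.

Let $(r_0,c_0)$ be resonant. We claim that there are two such functions whose absolute difference $\lambda$ vanishes at $(r_0,c_0)$ but is positive at points arbitrarily close to it. Let $e_j$ stand for $a_j$ or $b_j$. Suppose that the earlier points of its orbit lie in $(0,1)\setminus\{c_0\}$ at $(r_0,c_0)$. Then near $(r_0,c_0)$ we have $e_j=r^jc+(\text{a polynomial in }r)$. Following the branches of the orbit, from $\X_n$ for $a_j$ and from $\emptyset$ for $b_j$, gives a segment that tracks $e_j$ truncated to $[0,1]$. There are three cases.
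\begin{itemize}
\item An orbit reaches 0 or 1. Compare its first such point $e_j$ with that constant. A small change of $c$ moves $e_j$ into $(0,1)$.
\item No orbit reaches 0 or 1, but $e_j=c_0$ for some $j$. Then $e_1\in(0,1)$, so one of $c_-,c_+$ equals $c$ near $(r_0,c_0)$. Compare $e_j$ with it. The difference has derivative $r^j-1\neq0$ in $c$.
\item Otherwise, two orbit points in $(0,1)\setminus\{c_0\}$ coincide, and we compare them. If their indices $i,j$ differ, the difference has derivative $r^i-r^j\ne0$ in $c$. If they are $a_i$ and $b_i$, note that $a_1-b_1=r-1$ and $a_{l+1}-b_{l+1}=r(a_l-b_l)+\epsilon_l(r-1)$ with $\epsilon_l\in\{-1,0,1\}$. So $a_i-b_i$ is locally a monic polynomial in $r$ of degree $i$.
\end{itemize}
This proves the claim.

Let $A_K(z)$ be the formula saying that the two segments differ in at least $K$ vertices. Its truth is the same for all $z\in\mathcal L$. Let $\pi_K(r,c)$ be its limiting probability for such $z$, which exists by Theorem \ref{thm:conv}. If $\lambda(r,c)>0$, then $\pi_K(r,c)=1$. If $\lambda(r,c)=0$, then $\pi_K(r,c)\to0$ as $K\to\infty$.

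For $z\in\mathcal R$, the same formula describes the reflected sample, which forms a PICD with parameters $(r,1-c)$. Consider the two sentences ``some partial $z$ satisfies $A_K(z)$'' and ``every partial $z$ satisfies $A_K(z)$''. By inclusion--exclusion, the sum of their limiting probabilities is
$$h(r,c)=\pi_K(r,c)+\pi_K(r,1-c).$$
Take $K$ large. If $\lambda(r_0,1-c_0)=0$, then $h(r_0,c_0)<1$, while $h\ge1$ at points arbitrarily close to $(r_0,c_0)$. If $\lambda(r_0,1-c_0)>0$, then $h(r_0,c_0)<2$, while $h=2$ at points arbitrarily close, by the continuity of $\lambda$. In either case, one of the two sentences has a discontinuous limit at $(r_0,c_0)$. $\blacksquare$

\section{Proof of Theorem \ref{thm:fail}}
\label{sec:pf-fail}

\subsection{The Sentence}

With probability tending to 1, there is a sample point in $(1/2,3/4)$, and we assume so. Such a point is a dominating vertex. The vertices above $1/2$ are then exactly those that dominate some dominating vertex. We call them \emph{high} and the others \emph{low}.

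From now on we describe a low vertex $x$ by its coordinate $u=1/x\ge2$. For distinct low vertices,
$$u\to v\quad\text{if and only if}\quad u+\theta-1<v<u+\theta.$$
Write $u\prec v$ if some high vertex dominates $u$ but not $v$. This means that $u<v$ and that $(u,v)$ contains one of the \emph{separators} $1/(X_i-3/4)$, where $X_i>3/4$.

The \emph{window} of a low vertex $z$ is $(z+\theta-1,z+\theta)$. The vertices in it are those dominated by $z$. Joining its ends makes the window a circle of length 1, on which the rotation by $\theta$ is
$$\rho(u)=u+\theta\quad(u<z),\qquad \rho(u)=u+\theta-1\quad(u>z).$$
Suppose that $\prec$ linearly orders the vertices in the window. Then, almost surely, the relation $v<\rho(u)$ between these vertices is given by a first-order formula. For $u\prec z$, it says that $v\prec u$ or that $u$ dominates $v$. For $z\prec u$, it says that $v\prec u$ and that $u$ does not dominate $v$.

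A \emph{cell} is an interval between consecutive vertices of the window, neither of which is $z$. A cell $I'$ is the \emph{successor} of a cell $I$ if $\rho(I)\subset I'$. A cell has at most one successor, which is almost surely strictly longer. A cell is \emph{active} if it has a successor or is one. We call $z$ a \emph{witness} if:
\begin{itemize}
\item $\prec$ linearly orders the vertices in its window;
\item each of these vertices other than $z$ is an end point of exactly one active cell;
\item exactly one active cell is not a successor.
\end{itemize}
The active cells of a witness form a single chain $I_0,\ldots,I_s$, in which $I_j$ is the successor of $I_{j-1}$. We call $s\ge1$ the \emph{length} of the witness. Its window contains exactly $2s+2$ vertices besides $z$.

The witness is \emph{positive} if $I_s$ is the active cell immediately after $I_0$ in the cyclic order, and \emph{negative} if it is the one immediately before. All these notions are first-order, since $I_s$ is the only active cell without a successor. Our sentence is
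$$\psi:\quad\text{there is a positive witness $z$ such that $z\prec z'$ for every negative witness $z'$.}$$

\subsection{Closest Returns}

If $t\in I_0$, then $\rho^j(t)\in I_j$. So the cells have the same cyclic order as the points $j\theta$ modulo 1. A witness of length $s$ is therefore positive exactly when $\{s\theta\}$ is the least of the fractional parts $\{j\theta\}$, $1\le j\le s$. It is negative exactly when $\{s\theta\}$ is the greatest. We call the integer $s$ positive or negative accordingly.

Write $q=q_k$ and $Q=q_{k+1}$, and let $\|\cdot\|$ denote the distance to the nearest integer. We use the standard facts \citep{khinchin} that $q\theta-p_k$ has sign $(-1)^k$ and that, for $k\ge1$,
\begin{equation}
\label{eqn:cf}
\|j\theta\|\ge\|q\theta\|>\frac1{2Q}\qquad(1\le j<Q).
\end{equation}
Let $k$ be even. By \eqref{eqn:cf}, no $s\in(q,Q)$ is positive. On the other hand, each $s=q_{k-1}+iq$ in $(q,Q)$ is negative. Indeed, put $p=p_{k-1}+ip_k$. Then $-1<s\theta-p<0$, and $(s,p)$ and $(q,p_k)$ form a basis of $\mathbb Z^2$. Suppose that $(j,p')=\alpha(s,p)+\beta(q,p_k)$ with $0<j<s$. If $\alpha\ge1$, then $\beta<0$ and $j\theta-p'<s\theta-p$. If $\alpha\le0$, then $\beta\ge1$ and $j\theta-p'>0$.

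For odd $k$ the signs are exchanged. We call the negative sign \emph{favored} when $k$ is even, and the positive sign favored when $k$ is odd.

\subsection{Probability Estimates}

Let $k\to\infty$ through indices of one parity along which $Q/q\to\infty$. Set
$$\varepsilon=10^{-6},\qquad M=Q^2/1000,\qquad n=\left\lceil e^{2M-2\varepsilon Q}\right\rceil,\qquad \mu(z)=n/z^2.$$
We show that each of the following has probability tending to 1.
\begin{itemize}
\item[(a)] There is no witness $z$ of the unfavored sign with $\mu(z)\ge M-1$.
\item[(b)] There is a witness $z$ of the favored sign with $\mu(z)\ge M$.
\item[(c)] There is a separator $u$ with $M-1<\mu(u)<M$.
\end{itemize}
Since $\mu$ is decreasing, these events make $\psi$ true for odd $k$ and false for even $k$. This will prove the theorem.

The three events depend only on the sample in $(0,1/2]\cup(3/4,1)$. By \eqref{eqn:pois}, we may work in the Poisson model. There the low vertices and the separators are independent Poisson processes with intensity $\mu(u)$, on $(2,\infty)$ and $(4,\infty)$ respectively. The expected number of low vertices with $\mu(z)\in d\mu$ is $\frac12\sqrt n\,\mu^{-1/2}d\mu$. The same holds for separators, which proves (c).

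Let $m(z)$ be the expected number of low vertices in the window of $z$. The intensity in the window is at most $4\mu(z)$. We have $m(z)\ge\frac23\mu(z)$ for $z\ge5$, and $m(z)\ge\theta n/36$ for $2\le z<5$. Moreover, $m(z)=\mu(z)+o(1)$ uniformly for $\mu(z)\le2M$. By the Mecke formula, expected numbers of witnesses are computed by adding a vertex at $z$ and integrating against $\mu(z)\,dz$.

\medskip
\noindent\textbf{Proof of (a).}
Parameterize a chain of length $s$ by the two end points of $I_0$ and the amounts $d_j,d_j'>0$ by which $I_j$ extends beyond $\rho(I_{j-1})$ on its two sides. This change of variables from the $2s+2$ end points has Jacobian 1. The cells are disjoint and $|I_j|=|I_{j-1}|+d_j+d_j'$, so
$$\sum_{j=1}^s(s+1-j)(d_j+d_j')\le1.$$
The set of chains thus has volume at most $1/((2s)!\,(s!)^2)$. Write $\mu=\mu(z)$. The probability that $z$ is a witness of length $s$ is at most
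\begin{equation}
\label{eqn:upper}
e^{-m(z)}\frac{(4\mu)^{2s+2}}{(2s)!\,(s!)^2}\le16\mu^2e^{-m(z)}\left(\frac{15\mu}{s^2}\right)^{2s}.
\end{equation}
Also,
$$\sum_{s\ge1}\left(\frac{15\mu}{s^2}\right)^{2s}\le\Biggl(\sum_{s\ge1}\frac{(15\mu)^{s/2}}{s!}\Biggr)^4\le e^{16\sqrt\mu}.$$
So the expected number of witnesses with $z<5$ is at most $e^{-\theta n/36+o(n)}$. The expected number with $z\ge5$ and $\mu(z)\ge2M$ is at most $\sqrt n\,e^{-4M/3+o(M)}$. Both tend to 0.

Now let $M-1\le\mu\le2M$. A witness of the unfavored sign has $s\le q$ or $s\ge Q$. For $s\ge Q$ we have $15\mu/s^2\le0.03$, so the last factors in \eqref{eqn:upper} sum to less than 1. For $s\le q$, the last factor is at most
$$(Q/s)^{4s}\le(Q/q)^{4q}=e^{o(Q)},$$
because $q=o(Q)$. The expected number of such witnesses is therefore at most $\sqrt n\,e^{-M+o(Q)}=e^{-\varepsilon Q+o(Q)}$, which tends to 0.

\medskip
\noindent\textbf{Proof of (b).}
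Since $q=o(Q)$, we can choose $s=q_{k-1}+iq$ in $[\varepsilon Q,2\varepsilon Q]$. It has the favored sign. Put $\eta=1/(16sQ)$, and fix $z$ with $M\le\mu(z)\le M+1$. On the circle formed by its window, let
$$t_j=z+(j-s-1)\theta\pmod 1,\qquad 0\le j\le s+2.$$
Thus $t_{s+1}=z$, and $t_{s+2}$ is the point where the ends are joined. By \eqref{eqn:cf}, these points are more than $1/(2Q)$ apart.

Call $z$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item The other vertices in its window are exactly $t_j-\ell_j$ and $t_j+\ell_j'$ for $0\le j\le s$, with some $\ell_j,\ell_j'\in((j+1)\eta,(j+2)\eta)$.
\item There is a separator between any two consecutive vertices of the window.
\end{itemize}
Since $(s+2)\eta\le3/(16Q)$, the intervals $I_j=(t_j-\ell_j,t_j+\ell_j')$ are disjoint cells, and consecutive vertices are more than $2\eta$ apart.

A good $z$ is a witness of length $s$. For $j<s$, the cell $I_{j+1}$ is the successor of $I_j$. The cell $I_s$ has no successor, because $\rho(I_s)$ contains $z$. Any other cell $G$ lies between two of the $I_j$, so it shares an end point with some $I_j$ with $j<s$. The cell $I_{j+1}$ extends beyond $\rho(I_j)$ by less than $2\eta<|G|$ on each side. Hence $\rho(G)$ contains an end point of $I_{j+1}$, and $G$ has no successor. The active cells are thus exactly $I_0,\ldots,I_s$.

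We have $\mu\eta\ge M/(32\varepsilon Q^2)>30$, and the intensity in the window is at least $\mu/2$. So the probability that $z$ is good is at least
$$e^{-m(z)}\left[\frac{\mu\eta}{2}\left(1-e^{-\mu\eta}\right)\right]^{2s+2}\ge e^{-M-2+2\varepsilon Q}.$$
For large $k$ we have $\eta<\min(\theta,1-\theta)$, so an interval of length $\eta$ contains at most one good vertex. The probability that it contains one then equals the expected number in it. For an interval inside $\{z:M\le\mu(z)\le M+1\}$, this is at least $e^{-M-2+2\varepsilon Q}$, because $\mu\eta>1$.

That set contains at least $\kappa\sqrt n\,M^{-3/2}$ intervals of length $\eta$ at mutual distance at least 2, for an absolute constant $\kappa>0$. The corresponding events are independent, since the windows involved are disjoint. Their probabilities sum to at least $\kappa M^{-3/2}e^{\varepsilon Q-2}$, which tends to infinity. This proves (b), and the theorem follows. $\blacksquare$

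\end{document}
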